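# The Cost of Positive Denominators in Multivariate Rational Models of Parametric Transfer Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability of a parameterized rational model is often enforced by requiring its barycentric denominator to have positive real part. This convex constraint is conservative at fixed model size, yet every stable model can be made to satisfy it by inserting pole-zero cancellations. This paper studies how large the rewritten model must be. For each model of order $n\ge2$, the least number of basis poles lies between $N/2$ and $CN\log(2\kappa)$. Here $N$ counts disjoint frequency bands on which the reduced denominator turns by at least $270^\circ$ for some parameter value, $\kappa$ measures a disk containing the poles, and $C$ is absolute. Both bounds are attained up to constants. The worst case over models with complex coefficients is found exactly. The degree in the parameters has a separate cost, which no number of basis poles removes. For real models, multiplying this degree by $\lceil\frac\kappa2\log n\rceil$ suffices. This factor is optimal up to a constant when $\kappa\ge2$ and the order and number of parameters are large compared with $\kappa$. Moreover, a real fourth-order model with one parameter needs more than $\kappa/5$ basis poles and parameter degree above $\kappa/5-2$, even when a uniform error of $1/10$ is allowed.

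## 1 Introduction

Data-driven reduced models of linear systems with parameters $\vartheta\in\Theta=[0,1]^k$ are commonly sought in the barycentric form

$$
H(s,\vartheta)=\frac{\alpha(s,\vartheta)}{\beta(s,\vartheta)}
=\frac{\alpha_0(\vartheta)+\sum_{i=1}^{\nu}\alpha_i(\vartheta)/(s-\sigma_i)}{\beta_0(\vartheta)+\sum_{i=1}^{\nu}\beta_i(\vartheta)/(s-\sigma_i)}. \tag{1}
$$

The *basis poles* $\sigma_i$ are distinct, lie in the open left half-plane and do not depend on $\vartheta$. The size of (1) is set by their number $\nu$ and by the degree of the coefficients in $\vartheta$.

The methods of [2, 3] obtain stability by constraining $\beta$ to be positive real, which leads to convex programs. Carlucci [1] replaces this sufficient condition by an exact, nonconvex one. In the experiments of [1], where the two constraints are compared at equal model size, the exact condition sometimes lowers the error more than tenfold.

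The comparison can also be made at equal accuracy. Positivity is a property of the representation (1), and one transfer function has many representations, because $\alpha$ and $\beta$ may share zeros that move with $\vartheta$. These extra zeros can correct the phase of $\beta$ without changing $H$. The conservatism of the convex constraint can therefore be measured by the additional model size that compensates for it. We bound this size from both sides, for individual models and in the worst case.

### 1.1 Notation and Definitions

We write $\mathrm j$ for the imaginary unit, $\mathbb T$ for the unit circle, and $\mathcal H^2,\mathcal H^\infty$ for the Hardy spaces of the unit disk. Integrals over circles use normalized arc length, and $|E|$ is the normalized length of $E\subseteq\mathbb T$. A *band* is an arc of the extended frequency axis $\mathbb R\cup\{\infty\}$.

A polynomial $p$ is *Hurwitz* if its zeros $-y_i+\mathrm jx_i$ all have $y_i>0$. Its *phase density* and *phase measure* are

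$$
\tau_p(\omega)=\frac{d}{d\omega}\arg p(\mathrm j\omega)=\sum_i\frac{y_i}{(\omega-x_i)^2+y_i^2},\qquad \mu_p(E)=\frac1\pi\int_E\tau_p(\omega)\,d\omega. \tag{2}
$$

The total mass of $\mu_p$ is $\deg p$. Zeros and poles are always counted with multiplicity.

### 1.2 Models and Parameterizations

A *stable model of order $n$* is a quotient $H=a/d$ of polynomials in $(s,\vartheta)$ without common factors, where $\deg_sa\le n$ and $d_\vartheta=d(\cdot,\vartheta)$ is Hurwitz of degree $n$ for every $\vartheta\in\Theta$. Any model that is stable in the sense of [1] takes this form after clearing denominators and cancelling. Coefficients are complex unless the model is called *real*. We refer to the zeros of $d_\vartheta$ as the poles.

For $\kappa>1$, let $\mathcal K_\kappa$ be the closed disk with diameter $[-\kappa,-1/\kappa]$. By compactness, the poles of any stable model stay in some $\mathcal K_\kappa$. For a lightly damped resonance at unit frequency, the least admissible $\kappa$ is proportional to the quality factor.

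The *parameter degree* of (1) is the largest degree of its coefficients in any one parameter, when these are polynomials. Rational parameterizations as in [1] have a common real denominator without zeros in $\Theta$. It can be taken positive and cleared without affecting positivity, so our lower bounds also apply to their numerator degrees.

## 2 Problem Statement

We use the same notion of positivity as [1].

**Definition 1.** A proper rational function is *Extended Strictly Positive* (ESP) if it has no poles in the closed right half-plane and has positive real part on $\mathrm j\mathbb R\cup\{\infty\}$. An *ESP representation* is an expression (1), with coefficients continuous in $\vartheta$, such that $\beta(\cdot,\vartheta)$ is ESP for every $\vartheta\in\Theta$.

**Main Problem.** *Given a stable model $H$, find the least number $\nu_{\rm esp}(H)$ of basis poles in an ESP representation of $H$, their locations being free. Find also the parameter degree that an ESP representation requires.*

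### 2.1 Outline and Contributions

The paper proceeds as follows.

a) Section 3 reduces the count of basis poles to a question about univariate polynomials and reviews earlier work.

b) Section 4 gives a phase inequality that is necessary when tested on bands and sufficient when tested on all measurable sets.

c) Section 5 determines $\nu_{\rm esp}(H)$ for each model of order at least two, up to a factor $O(\log2\kappa)$. It also computes exactly the worst case over complex models of given order with poles in $\mathcal K_\kappa$.

d) Section 6 proves lower bounds on the parameter degree that hold for any number of basis poles. They match a known construction up to constants, both for order four as $\kappa$ grows and for long cascades of independently tuned sections.

The comparisons in [1] are numerical and use prescribed basis poles. The lower bounds below hold for every choice of basis poles. They show that, as $\kappa$ grows, the exact criterion can save an unbounded factor in model size, already at order four and with one parameter.

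## 3 Preliminaries and Background

### 3.1 Completion of the denominator

We say that a Hurwitz polynomial $q$ *completes* a Hurwitz polynomial $d$ if $dm/q$ is ESP for some polynomial $m$.

**Lemma 1.** *The number $\nu_{\rm esp}(H)$ is the least degree of a Hurwitz polynomial $q$ that completes every $d_\vartheta$. Each such $q$ yields an ESP representation with $\deg q$ basis poles and polynomial coefficients. It can be taken conjugate symmetric if $H$ and $q$ are real.*

*Proof.* Given an ESP representation, put $q=\prod_i(s-\sigma_i)$. The polynomials $a(\cdot,\vartheta)$ and $d_\vartheta$ are coprime on a dense subset of $\Theta$, where $d_\vartheta$ must therefore divide $q\beta$. The remainder of this division is continuous in $\vartheta$, so it vanishes everywhere.

Conversely, a multiplier that works at one parameter value works nearby. Choose finitely many multipliers $m_l(s)$ whose neighborhoods cover $\Theta$, and a subordinate partition of unity $\chi_l$. With $m=\sum_l\chi_l(\vartheta)m_l(s)$, the function $dm/q$ is ESP on all of $\Theta$. By compactness this persists when the $\chi_l$ are replaced by close polynomials and the zeros of $q$ are slightly separated. Take $\alpha=am/q$ and $\beta=dm/q$. In the real case, keep $q$ real and replace the coefficients of $m$ by their real parts. ∎

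It is often convenient to pass to the disk by

$$
z=\frac{1-s}{1+s},\qquad r=\frac{\kappa-1}{\kappa+1}.
$$

For $\operatorname{Re}p<0$, the function $(s-p)/(s+1)$ is a constant multiple of $1-\bar\zeta z$, where $\bar\zeta=(1+p)/(1-p)$. Moreover, $p\in\mathcal K_\kappa$ exactly when $|\zeta|\le r$. Bands become arcs of $\mathbb T$, and the phase measure of $s-p$ becomes the harmonic measure

$$
\operatorname{hm}(\zeta,E)=\int_E\frac{1-|\zeta|^2}{|z-\zeta|^2}.
$$

The mean of $\operatorname{hm}(\zeta,wE)$ over rotations $w\in\mathbb T$ is $|E|$. Let $I_t$ be the arc of length $t$ centered at $1$. The Poisson kernel decreases away from its peak, so for $|\zeta|\le r$ and $|E|=t$,

$$
\operatorname{hm}(\zeta,E)\le\operatorname{hm}(r,I_t)=h_\kappa(t):=\frac2\pi\arctan\Big(\kappa\tan\frac{\pi t}2\Big)\le\kappa t, \tag{3}
$$

with $h_\kappa(1)=1$.

### 3.2 Review of Related Work

Robust strictly positive real synthesis seeks one filter that makes a whole family of Hurwitz polynomials positive. Its governing condition is that the phases of the members differ by less than $\pi$ [4]. A common polynomial of the same degree is now known to exist for all stable monic interval families exactly up to order nine [5]. The fixed polynomial $q$ also plays the role of the central polynomial in [6]. These formulations do not use a cancelling factor chosen separately for each member. With such a factor, the phase spread is no longer an obstruction.

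Cancelling factors have been used to meet positive real conditions in recursive identification [7, 8]. A standard choice replaces each $1-\bar\zeta z$ by $1-(\bar\zeta z)^M$, as in scattered look-ahead filtering [9]. Existence of ESP representations follows from this device, with $O(n\kappa\log n)$ basis poles, and we do not claim it as new. It is recorded in Proposition 4 for comparison. We show that its logarithm can be removed from the number of basis poles but not from the parameter degree. An analogous degree question for multipliers that produce nonnegative coefficients is studied in [10].

## 4 Completion Conditions

A multiplier can only add phase, so it cannot offset a rapid phase increase of $d$. This gives a necessary condition. In the other direction, a multiplier with zeros close to the axis has a staircase phase, which can follow a nearly increasing function to within $\pi/2$. Staircase approximation of phases is familiar from the theory of Toeplitz kernels [11], and the perturbation below is of the interlacing type used in [4, 5].

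**Lemma 2.** *Let $d,q$ be Hurwitz with $\deg q\ge\deg d$. Let $\psi(\omega)$ be a continuous branch of $\arg q(\mathrm j\omega)-\arg d(\mathrm j\omega)$, and let $E=\{\omega\in\mathbb R:\psi'(\omega)\le0\}$. If the complement of $\psi(E)+\pi\mathbb Z$ has positive measure, then $q$ completes $d$.*

*Proof.* Choose $c$ in this complement, not congruent to $\psi(\pm\infty)$ modulo $\pi$. Every level in $c+\pi\mathbb Z$ is met only with positive slope, hence at most once. Since $\psi(+\infty)-\psi(-\infty)=\pi M$ with $M=\deg q-\deg d$, the function $\sin(\psi-c)$ has exactly $M$ real zeros $\omega_i$, all simple.

Let $A(\omega)=\pm\prod_i(\omega-\omega_i)$, with the sign for which $A\sin(\psi-c)\ge0$. Then $A'\cos(\psi-c)>0$ at each $\omega_i$. Define $m$ by $m(\mathrm j\omega)=e^{\mathrm jc}\big(\eta A'(\omega)+\mathrm jA(\omega)\big)$. On the axis,

$$
\operatorname{Re}\frac{dm}q=\Big|\frac dq\Big|A\sin(\psi-c)+\eta\Big|\frac dq\Big|A'\cos(\psi-c).
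$$

Both terms are continuous on $\mathbb R\cup\{\infty\}$. The first is positive except at the $\omega_i$, where it vanishes and the second is positive. The sum is therefore positive for small $\eta>0$. ∎

**Proposition 1.** *For Hurwitz polynomials $d,q$, consider the inequality*

$$
\mu_d(E)<\mu_q(E)+1. \tag{4}
$$

*a) If $q$ completes $d$, then (4) holds for every band $E$.*

*b) If (4) holds for every measurable set $E$, then $q$ completes $d$.*

*Proof.* a) An ESP function has no zeros in the closed right half-plane, so $m$ is Hurwitz. The argument of $dm/q$ stays in $(-\pi/2,\pi/2)$. Its increment along a band gives $\mu_d(E)+\mu_m(E)-\mu_q(E)<1$.

b) Taking $E=\mathbb R$ gives $\deg q\ge\deg d$. For the set $E$ of Lemma 2, the Lebesgue measure of $\psi(E)$ is at most $\int_E|\psi'|\,d\omega=\pi(\mu_d(E)-\mu_q(E))<\pi$. Hence the lemma applies. ∎

## 5 Number of Basis Poles

### 5.1 Individual Models

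**Definition 2.** The *band count* $N(H)$ is the largest number of disjoint open intervals $I\subseteq\mathbb R$, bounded or not, that satisfy $\max_{\vartheta\in\Theta}\mu_{d_\vartheta}(I)\ge3/2$.

Different intervals may use different parameter values. The count is finite by (3). One pole contributes at most $1$ to the phase measure, however lightly damped it is, so an interval is counted only if several poles act on it together.

**Proposition 2.** *There is an absolute constant $C$ such that every stable model of order $n\ge2$ with poles in $\mathcal K_\kappa$, and with any number of parameters, satisfies*

$$
\tfrac12N(H)<\nu_{\rm esp}(H)\le C\,N(H)\log(2\kappa). \tag{5}
$$

*Proof.* If $q$ completes every $d_\vartheta$, Proposition 1(a) gives $\mu_q(I)>1/2$ on each counted interval. Summing gives the lower bound. For the upper bound, see Appendix A. ∎

The upper bound needs more than Proposition 1(b). Two sharp resonances violate (4) on a union of two short intervals even when they are far apart, unless $q$ resolves them. Appendix A avoids resolving isolated resonances. It aligns all their phase drops between the levels of Lemma 2 by solving a bounded interpolation problem.

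### 5.2 Exact Worst Case

Define

$$
\Lambda(n,\kappa)=\max_{0<t\le1}\frac{n\,h_\kappa(t)-1}{t},\qquad \nu_{\max}(n,\kappa)=\lfloor\Lambda(n,\kappa)\rfloor+1. \tag{6}
$$

**Proposition 3.** *The maximum of $\nu_{\rm esp}(H)$ over stable complex models of order $n\ge1$ with poles in $\mathcal K_\kappa$ equals $\nu_{\max}(n,\kappa)$. It is attained with one parameter.*

*Proof.* Let $\nu>\Lambda$ and $q=(s+1)^\nu$, so that $\mu_q(E)=\nu|E|$. If $|E|=t>0$, then (3) gives $\mu_{d_\vartheta}(E)\le nh_\kappa(t)<\nu t+1$. Proposition 1(b) and Lemma 1 yield $\nu_{\rm esp}(H)\le\nu$.

For the converse take $H=(s-p(\vartheta))^{-n}$, where

$$
p(\vartheta)=-\frac{\kappa+\kappa^{-1}}2+\frac{\kappa-\kappa^{-1}}2\left(\frac{1+\mathrm j(2\vartheta-1)}{1-\mathrm j(2\vartheta-1)}\right)^2
$$

traverses the boundary of $\mathcal K_\kappa$. Suppose $q$ has degree $\nu$ and completes every $d_\vartheta$. Proposition 1(a) gives $nh_\kappa(t)<\mu_q(wI_t)+1$ for all $w\in\mathbb T$. Averaging over $w$ gives $nh_\kappa(t)<\nu t+1$ for every $t\in(0,1]$, so $\nu>\Lambda$. ∎

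**Remark 1.** For $n\ge2$, let $c_n=\max_{u>0}(n\arctan u-\pi/2)/u$. The substitution $u=\kappa\tan(\pi t/2)$ gives

$$
\frac{\Lambda(n,\kappa)}\kappa=\sup_{u>0}\frac{n\arctan u-\pi/2}{\kappa\arctan(u/\kappa)}.
$$

The denominator increases with $u$, is at most $u$, and tends to $u$ locally uniformly as $\kappa\to\infty$. Together with (3), this shows that

$$
c_n\kappa<\nu_{\max}(n,\kappa)\le n\kappa,\qquad \lim_{\kappa\to\infty}\nu_{\max}(n,\kappa)/\kappa=c_n.
$$

Here $c_2=0.326\ldots$, and the choice $u=n^{-1/3}$ gives $c_n\ge n-2n^{1/3}$. In contrast, $\nu_{\max}(1,\kappa)=1$ for every $\kappa$.

**Remark 2.** Both sides of (5) are attained up to constants. For the extremal model above with $n=2$, the solution of $h_\kappa(t)=3/4$ satisfies $t\le2/\kappa$. Thus $N\ge\max\{1,\lfloor\kappa/2\rfloor\}$ and $\nu_{\rm esp}\le2\kappa\le8N$.

For the other side take $H=(s+y)^{-3}$, with $y$ ranging affinely over $[1/\kappa,\kappa]$. A counted interval either contains $0$ or is one of the two half-axes, so $N=2$. However, $(y/10,10y)$ has phase measure greater than $1.3$. These intervals are disjoint for $y=100^i/\kappa$, $0\le i\le\log_{10}\kappa$. Proposition 1(a) gives $\nu_{\rm esp}>0.3\log_{10}\kappa$.

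## 6 Degree in the Parameters

Lemma 1 does not control the parameter degree. The construction recalled in Section 3.2 does.

**Proposition 4.** *Let $H=a/d$ be a real stable model of order $n\ge2$ with poles in $\mathcal K_\kappa$, where $a,d$ have degree at most $\delta_0$ in each parameter. Put $M=\lceil\frac\kappa2\log n\rceil$. Then $H$ has an ESP representation with $nM$ basis poles and parameter degree at most $M\delta_0$.*

*Proof.* Write $d/(s+1)^n=\hat d(z,\vartheta)=\hat d(0,\vartheta)\prod_i(1-\bar\zeta_iz)$. The factor $\hat d(0,\vartheta)$ is real and nonzero, so we may assume it is positive. Set

$$
\beta=\prod_{l=0}^{M-1}\hat d(e^{2\pi\mathrm jl/M}z,\vartheta)=\hat d(0,\vartheta)^M\prod_i\big(1-(\bar\zeta_iz)^M\big),\qquad \alpha=H\beta.
$$

Since $r<e^{-2/\kappa}$, we have $|\arg\beta|\le n\arcsin r^M\le\frac\pi2nr^M<\frac\pi2$ on $\mathbb T$. Both functions have denominator $(s+1)^{nM}$ and the stated parameter degree. Separate the basis poles as in Lemma 1. ∎

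The lower bounds use the real all-pass section

$$
S(s,\vartheta)=\frac{D(-s,\vartheta)}{D(s,\vartheta)},\qquad D(s,\vartheta)=\vartheta(\kappa s+1)^2+(1-\vartheta)(s+\kappa)^2,\qquad\vartheta\in[0,1].
$$

Put $2\vartheta-1=(w+w^{-1})/2$ with $w\in\mathbb T$. Then $D=(1-r)^{-2}(s+1)^2(1-rzw)(1-rz/w)$. Hence the poles lie in $\mathcal K_\kappa$, and

$$
S=b(zw)\,b(z/w),\qquad b(z)=\frac{z-r}{1-rz}. \tag{7}
$$

### 6.1 Sections Tuned Together

The first bound concerns both dimensions of the model, and it holds for approximations as well as exact representations.

**Proposition 5.** *Let $g\ge2$ be an integer and $0\le\gamma<\pi/2$. Suppose $\tilde H$ has an ESP representation with $\nu$ basis poles and parameter degree $\delta$, and $|\tilde H-S^g|\le\sin\gamma$ on $\mathrm j\mathbb R\times[0,1]$. If $0<t\le1$ and $h_\kappa(t)=\cos^2\phi$ with $0\le\phi\le\pi/2-\gamma$, then*

$$
\min\{\nu,\delta+g\}>\frac{g\cos^2(\phi+\gamma)-1}{t}. \tag{8}
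$$

*In particular:*

*a) if $\tilde H=S^g$, then $\min\{\nu,\delta+g\}\ge\nu_{\max}(g,\kappa)$;*

*b) if $|\tilde H-S^2|\le1/10$, then $\nu>\kappa/5$ and $\delta>\kappa/5-2$.*

*Proof.* See Appendix B. ∎

The exact criterion of [1] accepts $S^2$ with four basis poles and parameter degree two, that is, with $15$ denominator coefficients. By Propositions 4 and 5, the ESP constraint raises the required count $(\nu+1)(\delta+1)$ to the order of $\kappa^2$. Part (a) also shows that the largest value of $\nu_{\rm esp}$ over *real* models of order $2g$ with poles in $\mathcal K_\kappa$ lies between $\nu_{\max}(g,\kappa)$ and $\nu_{\max}(2g,\kappa)$.

### 6.2 Sections Tuned Independently

**Proposition 6.** *The real model $H=\prod_{i=1}^kS(s,\vartheta_i)$ has order $2k$ and degree one in each parameter. Any ESP representation of $H$ with polynomial coefficients, whatever its basis poles, has parameter degree*

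$$
\delta\ge\frac{\kappa-1}{8}\log\frac{k}{\kappa^5}. \tag{9}
$$

*Proof.* See Appendix C. ∎

For $\kappa\ge2$ and $k\ge\kappa^{10}$, the least parameter degree thus lies between $\frac\kappa{32}\log k$ and $\lceil\frac\kappa2\log2k\rceil$. In this range the factor in Proposition 4 is optimal up to an absolute constant.

## 7 Conclusions and Outlook

The ESP constraint excludes no stable transfer function, but it can require a much larger representation. The number of basis poles is governed, up to a logarithm, by the frequency bands on which several poles act together. Its worst case over complex models with poles in a disk is given by (6). The parameter degree must also grow in general, and adding basis poles does not prevent this.

Some quantitative questions remain. The constant in (5) obtained here is far too large for design use. The exact worst case for real models has not been determined, nor has the optimal growth of the parameter degree when the order is unbounded but small compared with $\kappa$.

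## Appendix A. Proof of Proposition 2

We construct one polynomial that completes every $d_\vartheta$. Write $N=N(H)$. A single parameter value already gives $N\ge\lfloor2n/3\rfloor\ge n/2$. Every pole $-y+\mathrm jx$ has $1/\kappa\le y\le\kappa$ and $|x|\le\kappa/2$, so $\tau_{d_\vartheta}\le n\kappa$.

**Step 1: the basis.** Sweep $\mathbb R$ from the left, and mark a point whenever the interval since the last mark (initially $-\infty$) reaches $\max_\vartheta\mu_{d_\vartheta}=3/2$. At most $N$ points are marked. Adding $0$ gives a set $\Xi$ such that

$$
\mu_{d_\vartheta}(I)\le3/2\quad\text{for every }\vartheta\text{ and every interval }I\text{ disjoint from }\Xi. \tag{10}
$$

Define the 1-Lipschitz function $\ell(x)=\operatorname{dist}(x,\Xi)+1/(n\kappa)$. Split $[-\kappa,\kappa]$ into at most $2(N+1)$ intervals, according to the nearest point of $\Xi$ and the side on which it lies. A piece of length $\lambda$ contributes at most $\log(1+n\kappa\lambda)$ to $\int dx/\ell$. By concavity and $n\le2N$,

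$$
\int_{-\kappa}^{\kappa}\frac{dx}{\ell(x)}\le2(N+1)\log(1+2\kappa^2).
$$

Let $V$ consist of the points of $[-\kappa,\kappa]$ obtained from $-\kappa$ by iterating $v\mapsto v+\ell(v)/100$. Each full step contributes at least $1/101$ to this integral. Put

$$
\varepsilon_v=\frac{\ell(v)}{20},\qquad q_0=(s+\kappa)^n\prod_{v\in V}(s+\varepsilon_v-\mathrm jv),\qquad T=\tau_{q_0}.
$$

Then $\deg q_0=O(N\log2\kappa)$, with an absolute constant. For $|\omega|\le\kappa$ we have

$$
T(\omega)\ge\frac1{\ell(\omega)},\qquad T(t)\le2T(\omega)\quad\text{if }|t-\omega|\le\frac{\ell(\omega)}{100}. \tag{11}
$$

The first inequality comes from a point $v\in V$ with $|\omega-v|\le\ell(v)/100$. For the second, every zero of $q_0$ is at distance at least $\ell(\omega)/21$ from $\mathrm j\omega$. This follows from $\ell(\omega)\le20\varepsilon_v+|\omega-v|$ and $\ell(\omega)\le2\kappa$. Each term of $T$ therefore grows by at most $0.79^{-2}<2$.

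Fix $\vartheta$, write $d=d_\vartheta$, and let $L=30000$. We show that $q_0^{L+8}$ completes $d$. By Lemma 1, this proves (5).

**Step 2: poles close to the axis are isolated.** Call a pole $-y+\mathrm jx$ *shallow* if $y\le\ell(x)/10$, and attach to it the interval $J=(x-\ell(x)/4,\,x+\ell(x)/4)$. For such a pole $\ell(x)\ge20/(n\kappa)$, so $\operatorname{dist}(x,\Xi)\ge0.95\,\ell(x)$.

These intervals are pairwise disjoint. Suppose two of them meet, with centers $x,x'$ and $\ell(x)\ge\ell(x')$. Both centers then lie in one component of $\mathbb R\setminus\Xi$, at distance at least $0.45\,\ell(x)$ from its ends. Each pole contributes at least $\frac2\pi\arctan4.5>3/4$ to the phase measure of that component, contradicting (10).

Call a pole $p$ *near* $\omega$ if $|\mathrm j\omega-p|<\ell(\omega)/100$. Such a pole is shallow and its interval contains $\omega$, so there is at most one. We claim that for $|\omega|\le\kappa$,

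$$
\text{the poles not near }\omega\text{ contribute at most }10^4\,T(\omega)\text{ to }\tau_d(\omega). \tag{12}
$$

Let $U$ be the interval of length $\ell(\omega)/2$ centered at $\omega$. If $\operatorname{dist}(\omega,\Xi)\ge1/(n\kappa)$, then $U$ misses $\Xi$. Otherwise its length is below $1/(n\kappa)$. In both cases $\mu_d(U)\le3/2$. A pole $p$ not near $\omega$ satisfies $|\mathrm jt-p|\le26|\mathrm j\omega-p|$ for $t\in U$. Its term in (2) at $\omega$ is thus at most $26^2$ times its mean over $U$. The sum of these terms is at most $26^2\cdot3\pi/\ell(\omega)$, and (11) gives (12).

For $|\omega|>\kappa$, each term of $\tau_d$ is at most $4\kappa/\omega^2\le8\kappa/(\omega^2+\kappa^2)$. Hence $\tau_d\le8T$ there.

**Step 3: a phase corrector.** Let $-y_i+\mathrm jx_i$ be the shallow poles. Choose $v_i\in V$ with $|x_i-v_i|\le\varepsilon_i/5$, where $\varepsilon_i=\varepsilon_{v_i}$, and number the poles so that $\varepsilon_1\le\varepsilon_2\le\cdots$. The intervals of radius $4\varepsilon_i$ about $v_i$ and about $x_i$ both lie in $J_i$. In particular, the $v_i$ are distinct. We use a telescoping system in the spirit of Jones's interpolation formula [12]:

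$$
e_i(s)=\frac{\varepsilon_i}{s+\varepsilon_i-\mathrm jv_i},\qquad G_i=e_i^2\prod_{l<i}(1-e_l)^2.
$$

On the imaginary axis $|e_i|^2+|1-e_i|^2=1$, so $\sum_i|G_i|\le1$. By convexity, $8\varepsilon_l/(v_l-x_i)^2$ is at most the integral of $(t-x_i)^{-2}$ over $|t-v_l|<4\varepsilon_l$, for $l\ne i$. Disjointness gives

$$
\sum_{l<i}|e_l(\mathrm jx_i)|^2\le\varepsilon_i\sum_{l<i}\frac{\varepsilon_l}{(v_l-x_i)^2}\le\frac{\varepsilon_i}8\int_{|t-x_i|\ge4\varepsilon_i}\frac{dt}{(t-x_i)^2}=\frac1{16}.
$$

Thus $|G_i(\mathrm jx_i)|\ge\frac{25}{26}\cdot\frac{15}{16}>0.9$. The remaining entries in row $i$ of the matrix $[G_l(\mathrm jx_i)]_{i,l}$ have total modulus below $0.1$. This matrix is therefore invertible, and its inverse has $\ell^\infty$ operator norm at most $5/4$.

Choose $\theta_i\in[-\pi/2,\pi/2]$ congruent to $L\arg q_0(\mathrm jx_i)-\arg d(\mathrm jx_i)$ modulo $\pi$. There is a linear combination $f$ of the $G_l$ with

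$$
1+f(\mathrm jx_i)=e^{\mathrm j\theta_i/4},\qquad |f|\le\frac54\cdot\frac\pi8<\frac12\quad\text{for }\operatorname{Re}s\ge0.
$$

If there are no shallow poles, take $f=0$. For $|\lambda|\le2$, the function $q_0^2(1+\lambda f)$ is a Hurwitz polynomial of degree $2\deg q_0$. Writing $\dot f=\frac{d}{d\omega}f(\mathrm j\omega)$, we obtain $\operatorname{Im}\frac{\lambda\dot f}{1+\lambda f}\ge-2T$. At a given $\omega$, take $\lambda=u/(1-uf(\mathrm j\omega))$ with arbitrary $u\in\mathbb T$. This gives $|\dot f|\le2T$, an instance of the rational Bernstein inequality [13]. Consequently,

$$
\Big|4\frac{d}{d\omega}\arg(1+f)\Big|\le16\,T. \tag{13}
$$

**Step 4: the level crossings.** Put $m_0=q_0^2(1+f)$. We apply Lemma 2 to the pair $dm_0^4$, $q_0^{L+8}$, whose degrees differ by $L\deg q_0-n\ge0$. Their phase difference satisfies

$$
\psi=L\arg q_0-\arg d-4\arg(1+f),\qquad \psi(x_i)\in\pi\mathbb Z.
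$$

If $|\omega|>\kappa$, or if no pole is near $\omega$, then Step 2 and (13) give $\psi'(\omega)\ge(L-10016)T(\omega)>0$.

Suppose now that $|\omega|\le\kappa$, that $-y_i+\mathrm jx_i$ is near $\omega$, and that $\psi(\omega)\in\pi/2+\pi\mathbb Z$. Then $\omega\ne x_i$. Assume $\omega>x_i$, the other case being symmetric. Set

$$
\Psi(t)=\psi(t)+\arctan\frac{t-x_i}{y_i}.
$$

The interval $[x_i,\omega]$ lies in $J_i$, so no other pole is near any of its points. By (11)–(13), on this interval

$$
0<(L-10016)\,T(t)\le\Psi'(t)\le2(L+16)\,T(\omega).
$$

Since $\Psi$ increases, $\psi(\omega)-\psi(x_i)>-\pi/2$. This difference is an odd multiple of $\pi/2$, so it is at least $\pi/2$. Hence $\Psi(\omega)-\Psi(x_i)>\pi/2$, which implies

$$
\frac{y_i}{(\omega-x_i)^2+y_i^2}\le\frac1{2(\omega-x_i)}<\frac2\pi(L+16)\,T(\omega).
$$

It follows that $\psi'(\omega)>\big[L-10016-\frac2\pi(L+16)\big]T(\omega)>0$.

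The set $E=\{\psi'\le0\}$ is therefore compact, and $\psi(E)$ misses $\pi/2+\pi\mathbb Z$. Thus $\psi(E)+\pi\mathbb Z$ misses an interval. By Lemma 2, $q_0^{L+8}$ completes $dm_0^4$, and so it completes $d$. ∎

## Appendix B. Proof of Proposition 5

For a finite Blaschke product $B$, let $\mu_B$ be the sum of the harmonic measures of its zeros. The following lemma is a trace comparison of the kind introduced by Landau for density theorems [14].

**Lemma 3.** *Let $B,\tilde B$ be finite Blaschke products, with $\deg B=g\ge1$, and let $I$ be an arc of positive length with $\mu_B(I)=g\cos^2\phi$. Suppose $|\tilde B\overline B-\Phi|\le\sin\gamma$ on $\mathbb T$ for some $\Phi\in\mathcal H^\infty$, where $\phi,\gamma\ge0$ and $\phi+\gamma\le\pi/2$. Then $\mu_{\tilde B}(I)\ge g\cos^2(\phi+\gamma)$.*

*Proof.* Every orthonormal basis $\{f_i\}$ of $K_B=\mathcal H^2\ominus B\mathcal H^2$ satisfies $\sum_i\int_I|f_i|^2=\mu_B(I)$. Indeed, the sum does not depend on the basis, and the squared moduli of the Takenaka–Malmquist basis functions are the Poisson kernels of the zeros.

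Let $P$ be the orthogonal projection of $L^2(\mathbb T)$ onto $K_{\tilde B}$. For unit vectors $f\in K_B$ and $u\in\mathcal H^2$,

$$
|\langle f,\tilde Bu\rangle|=|\langle f,(\tilde B-B\Phi)u\rangle|\le\sin\gamma.
$$

Hence $f$ makes an angle of at most $\gamma$ with $K_{\tilde B}$.

Choose the basis $f_i$ to be orthogonal on $I$ as well, and write $\int_I|f_i|^2=\cos^2\phi_i$ with $0\le\phi_i<\pi/2$. The functions $u_i=\mathbf 1_If_i/\cos\phi_i$ are orthonormal, and $u_i$ makes the angle $\phi_i$ with $f_i$. The triangle inequality for angles gives

$$
\cos\gamma\cos\phi_i\le\|Pu_i\|+\sin\gamma\sin\phi_i.
$$

Taking Euclidean norms over $i$ yields $\big(\sum_i\|Pu_i\|^2\big)^{1/2}\ge\sqrt g\cos(\phi+\gamma)$. Finally, for an orthonormal basis $\tilde f_l$ of $K_{\tilde B}$, Bessel's inequality gives

$$
\sum_i\|Pu_i\|^2=\sum_{l,i}|\langle\tilde f_l,u_i\rangle|^2\le\sum_l\int_I|\tilde f_l|^2=\mu_{\tilde B}(I).\qquad∎
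$$

We now prove the proposition in the variables $(z,w)$ of (7). Write $\tilde H=\alpha/\beta$ and $\lambda=g\cos^2(\phi+\gamma)$.

**Basis poles.** Let $q=\prod_i(s-\sigma_i)$ and fix $w\in\mathbb T$. The zeros of the Hurwitz polynomial $q\beta$ correspond to points $\zeta_1,\dots,\zeta_\nu$ of the disk, and $\tilde H=R(z)/\prod_i(1-\bar\zeta_iz)$ with $\deg R\le\nu$. If $\tilde B$ is the Blaschke product with zeros $\zeta_i$, then $\tilde B\overline{\tilde H}$ is the boundary function of an element of $\mathcal H^\infty$.

Apply Lemma 3 on the arc $wI_t$, with $B=b(z/w)^g$ and $\Phi=b(zw)^g\tilde B\overline{\tilde H}$. Together with Proposition 1(a), it gives

$$
\lambda\le\mu_{q\beta}(wI_t)<\mu_q(wI_t)+1.
$$

Averaging over $w$ gives $\lambda<\nu t+1$.

**Parameter degree.** For $|z|\le1$, the function $\beta$ is a polynomial of degree at most $\delta$ in $(w+w^{-1})/2$, and it has positive real part for $w\in\mathbb T$. Therefore

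$$
\beta(z,w)=c(z)\prod_{i=1}^{\delta}(1-\xi_iw)(1-\xi_i/w), \tag{14}
$$

where the $\xi_i=\xi_i(z)$ are the zeros of $w^\delta\beta$ in $|w|<1$. Some of them may equal $0$.

The function

$$
W(z)=\sum_i\operatorname{hm}\big(z\xi_i(z),I_t\big)
$$

is continuous on the closed disk. It is also harmonic inside. To see this, write $\operatorname{hm}(\cdot,I_t)=\operatorname{Re}\Omega$ with $\Omega$ holomorphic in the disk. For $|z|<1$, the residue theorem gives

$$
\sum_i\Omega(z\xi_i)=\frac1{2\pi\mathrm j}\oint_{|w|=1}\Omega(zw)\,\frac{\partial_w(w^\delta\beta)}{w^\delta\beta}\,dw,
$$

and this contour integral is holomorphic in $z$. The mean of $W$ over $\mathbb T$ is thus $W(0)=\delta t$.

Now fix $z\in\mathbb T$, and regard everything as a function of $w$. By (14), the increment of $\arg\beta$ along $J=\bar zI_t$ is $\pi\sum_i[\operatorname{hm}(\xi_i,J)-\operatorname{hm}(\bar\xi_i,J)]$. It exceeds $-\pi$. The Blaschke product $B_1$ with zeros $\bar\xi_i$ therefore satisfies

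$$
\mu_{B_1}(J)<1+W(z).
$$

Since $w^\delta\bar\alpha$ agrees with a polynomial on $\mathbb T$, (14) also shows that $\Phi=B_1\overline{\tilde H}\in\mathcal H^\infty$. By (7), $S^g=B\overline{B_2}$ with $B=b(zw)^g$ and $B_2=b(\bar zw)^g$. Lemma 3, applied on $J$ with $\tilde B=B_1B_2$, gives

$$
\lambda\le\mu_{B_1}(J)+\mu_{B_2}(J)<1+W(z)+g\operatorname{hm}(rz^2,I_t).
$$

Averaging over $z$ gives $\lambda<1+(\delta+g)t$. This proves (8).

Part (a) follows by setting $\gamma=0$ and maximizing over $t$. For (b), take $\phi=\pi/6$ and $\sin\gamma=1/10$. The numerator of (8) is $\cos(\pi/3+2\gamma)>0.31$, while $t\le\frac2{\pi\kappa}\tan\frac{3\pi}8<1.54/\kappa$. ∎

## Appendix C. Proof of Proposition 6

The proof uses conditioning and an energy increment, as in proofs of finite de Finetti theorems. It finds a parameter on which the normalized denominator depends very weakly, although that parameter must move one of its zeros.

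Put $2\vartheta_i-1=(w_i+w_i^{-1})/2$. Then $\alpha,\beta$ are Laurent polynomials of degree at most $\delta$ in each $w_i$, and

$$
\alpha\prod_i(1-rzw_i)(1-rz/w_i)=\beta\prod_i(z-rw_i)(z-r/w_i).
$$

This identity extends to all nonzero complex $w_i$. Replace $\beta(z,\vartheta)$ by $\beta(z,\vartheta)+\overline{\beta(\bar z,\bar\vartheta)}$, and do the same for $\alpha$. The identity, the degree bound and positivity are preserved, and now $\beta(0,\cdot)>0$ on $\mathbb T^k$. Normalize $\beta(0,\cdot)$ to be a probability density. The identity also shows that

$$
\beta=0\quad\text{when }w_j=rz,\quad 0<|z|<1,\quad w_i\in\mathbb T\ (i\ne j). \tag{15}
$$

For $|z|\ne r$ the product on its right side is nonzero at these points, and the case $|z|=r$ follows by continuity.

For $0\le j\le k$, let $\beta^{(j)}$ be the uniform mean of $\beta$ over $w_{j+1},\dots,w_k$. Put $u_j=\beta^{(j)}|_{z=0}$ and $F_j=\beta^{(j)}/u_j$. As a function of $z$, each $F_j$ has positive real part and equals $1$ at the origin. Its Taylor coefficients thus have modulus at most $2$, and Harnack's inequality gives $|F_j|\ge1/\kappa$ on $|z|=r$.

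Let $\|\cdot\|$ be the $L^2$ norm on $|z|=r$. Under the density $u_k$, the sequence $F_j$ is a martingale. Orthogonality of its increments gives

$$
\sum_{j=1}^k\mathbb E\|F_j-F_{j-1}\|^2\le\mathbb E\|F_k-1\|^2\le\frac{4r^2}{1-r^2}<\kappa.
$$

We can therefore fix $j$ and $w_1,\dots,w_{j-1}$ such that

$$
\int_{\mathbb T}\|F_j(\cdot,w)-F_{j-1}\|^2\,p(w)\le\frac\kappa k,\qquad p=\frac{u_j}{u_{j-1}},
$$

where $w=w_j$. Here $p$ is a Laurent polynomial of degree at most $\delta$, positive on $\mathbb T$ and of mean one. Expand

$$
Q(z,w)=\frac{\beta^{(j)}(z,w)}{u_{j-1}}-p(w)F_{j-1}(z)=\sum_{|l|\le\delta}Q_l(z)w^l.
$$

For $w\in\mathbb T$ we have $Q=p\,(F_j-F_{j-1})$, so the Cauchy–Schwarz inequality gives $\|Q_l\|\le\sqrt{\kappa/k}$.

By (15), $Q(z,rz)=-p(rz)F_{j-1}(z)$. The mean of $p(rz)$ over $|z|=r$ is one, so $\|p(rz)\|\ge1$. Using $1/(1-r^2)\le\kappa$, we conclude that

$$
\frac1\kappa\le\|Q(z,rz)\|\le\sqrt{\frac\kappa k}\sum_{|l|\le\delta}r^{2l}\le\sqrt{\frac\kappa k}\;\kappa\,r^{-2\delta}.
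$$

Thus $r^{-4\delta}\ge k/\kappa^5$. Since $\log(1/r)\le2/(\kappa-1)$, this proves (9). ∎
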